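# Source-Space Guidance for Smooth Data and Lipschitz Rewards via Lifted Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Source Parallel Tempering (SPT) steers a generative model by running gradient-free Markov chains on its Gaussian seed. All exact generators of a data distribution give the same guided law, but we show that their sampling costs can differ exponentially. We consider smooth sub-Gaussian data whose log-density has Hessian bounded below, such as bounded data with Gaussian noise added. We append one convex feature to the data and take the exact optimal transport map onto the result. With this single generator, SPT samples the tilt by *every* Lipschitz reward of a prescribed size within a polynomial factor of the relaxation time of ideal data-space tempering. The guarantee uses lazy moves, a staged start and a sufficiently fine temperature ladder. The polynomial has large degree, but it does not involve the Lipschitz constant of the generator. Without the extra feature, optimal transport has the same guarantee for convex rewards and can be exponentially slow for concave ones. The exact flow matching map can be exponentially slow even for a linear reward. Both counterexamples are balanced mixtures of two Gaussians in three dimensions.

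## 1. Introduction

A flow-based generative model is a map $T$ that pushes a standard Gaussian $q$ forward to a data distribution $p$. Test-time guidance asks for samples from

$$\tilde p(x)\propto p(x)e^{R(x)}, \tag{1}$$

where the reward $R$ is revealed after training. We absorb the guidance strength into $R$. One can obtain such a sample by drawing a seed from $\tilde q(z)\propto q(z)e^{R(T(z))}$ and applying $T$ [27]. Wang, Keller, Transue, Brown, Strohmer and Wang [26] proposed SPT for this task. It combines parallel tempering with preconditioned Crank–Nicolson (pCN) proposals [9], and it uses only values of $R\circ T$.

The motivation for SPT is that source space should be easier to explore than data space. Existing theory does not establish this for multimodal data. The convergence rate in [26] is not quantified. A Lipschitz bound $\ell$ on $R\circ T$ is of little help, because the optimal dimension-free query cost under that assumption alone is $\exp((1/8+o(1))\ell^2)$ [29]. Moreover, a generator of well-separated modes must have a very large Lipschitz constant [24].

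The analysis of [26] treats the generator as given. However, many maps push $q$ to $p$, and each produces a different landscape $R\circ T$. We ask whether the generator can be chosen, before the reward is known, so that source space is never much harder to explore than data space.

### 1.1. Our Contribution

We answer this question positively for smooth sub-Gaussian densities with log-Hessian bounded below. Our benchmark is the relaxation time $\tau$ of ideal data-space tempering. That process uses the exact score, the reward gradient, continuous-time Langevin dynamics and fresh samples from $p$.

**A generator that serves all Lipschitz rewards.** Append the feature $\sqrt{1+|x|^2}$, with a little noise, to the data. Take the optimal transport map from the Gaussian on $\mathbb R^{d+1}$ to this lifted distribution, and discard the last output coordinate. On a sufficiently fine ladder, lazy SPT with a staged start then samples (1) with $\mathrm{poly}\cdot\tau$ evaluations (Theorem 4.1). The polynomial depends on the dimension, the data scale, the Lipschitz constant of the reward, the number of levels, the inverse accuracy and $\log\tau$. The generator depends only on $p$ and on a common bound for these quantities.

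**The two standard generators do not suffice.** Plain optimal transport has the same guarantee for convex Lipschitz rewards, but it can fail for concave ones. Flow matching with the independent coupling can fail for a linear reward. In both cases, mixing from a warm start takes exponential time for every ladder of subexponential size and every choice of step sizes, although ideal data-space tempering is polynomial (Theorem 5.1).

| Exact generator | Convex Lipschitz rewards, including linear | All Lipschitz rewards |
|---|---|---|
| Flow matching | can be exponentially slower | can be exponentially slower |
| Optimal transport | polynomial overhead | can be exponentially slower |
| Lifted optimal transport | polynomial overhead | polynomial overhead |

*Table 1. SPT compared with ideal data-space tempering, for data satisfying (2) below.*

### 1.2. Additional Related Works

Running pCN through a Gaussian reparametrization of a prior goes back at least to [6]. Recent uses of tempering on seeds include [19; 23]. Difficulties of latent-space chains on multimodal targets were studied in [13], where the map approximates the target itself. Diffusion and flow matching maps are known to differ from optimal transport [15; 16]. We show that this difference can decide whether guidance is efficient.

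Guidance is computationally hard in general [14], although linear tilts are easy when the score is available [22]. For this reason we prove a comparison theorem. Data-space tempering has been analyzed by mode decomposition in [12; 17; 20; 28], and our Lemma A.8 is an argument of that kind.

Several of our ingredients are classical. Lifting points to a convex surface is standard in computational geometry [11], and extra coordinates are used to make flows more expressive [10]. Adding gradients of convex functions and comparing determinants is the device of [1; 21]. We obtain mixing from a weak Poincaré inequality, as in [2]. A transfer of Poincaré inequalities from diffusions to Markov chains appears in [30], using a bounded-gradient hypothesis for which we have no useful bound here.

### 1.3. Organization

Section 2 defines the generators and the benchmark. Section 3 introduces the lift, Section 4 gives the algorithm and its guarantee, and Section 5 presents the counterexamples. Section 6 discusses limitations. Formal statements and all proofs are in Appendix A.

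## 2. Background: Generators and Tempering

Throughout, $p$ is a smooth positive density on $\mathbb R^d$ with

$$\nabla^2\log p\succeq -I,\qquad \mathbb E_{X\sim p}\,e^{|X|^2/D^2}\le 2. \tag{2}$$

The first condition is preserved by mixtures. It holds for any distribution convolved with $\mathcal N(0,\sigma^2I)$, once lengths are measured in units of $\sigma$. It does not restrict the number of modes.

The *flow matching map* $T_{\rm FM}$ is the time-one flow of $v_t(x)=\mathbb E[X-z\mid (1-t)z+tX=x]$, where $z\sim q$ and $X\sim p$ are independent [18]. The *optimal transport map* $T_{\rm OT}$ is the gradient of a convex function that pushes $q$ to $p$ [4]. It is the ideal target of flow matching with the optimal coupling [25].

Fix a ladder $0=\beta_0<\dots<\beta_K=1$, and define

$$p_k=p\,e^{\beta_kR}/Z_k,\qquad \pi_k=q\,e^{\beta_kR\circ T}/Z_k,\qquad Z_k=\mathbb E_p\,e^{\beta_kR}.$$

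Write $\mathbf P_j=p_0\otimes\dots\otimes p_j$ and $\Pi_j=\pi_0\otimes\dots\otimes\pi_j$. Let $\sigma_k$ exchange coordinates $k$ and $k+1$. Ideal data-space tempering on levels $0,\dots,j$ has the Dirichlet form

$$\mathcal D_j(F)=\mathbb E_{\mathbf P_j}\mathrm{Var}_{x_0}F+\sum_{k=1}^j\mathbb E_{\mathbf P_j}|\nabla_kF|^2+\sum_{k=0}^{j-1}\int(F\circ\sigma_k-F)^2\,d\big(\mathbf P_j\wedge[\sigma_k]_\sharp\mathbf P_j\big). \tag{3}$$

The three terms describe exact resampling at level $0$, Langevin diffusion at the other levels, and Metropolis swaps. The *relaxation time* $\tau$ is the least number $\tau\ge1$ such that $\mathrm{Var}_{\mathbf P_j}F\le\tau\mathcal D_j(F)$ for all $j\le K$ and all bounded Lipschitz $F$.

We call the ladder *fine* if

$$\prod_{k=1}^K\int \frac{p_{k-1}^2}{p_k}\le4. \tag{4}$$

For an $L$-Lipschitz reward, the uniform ladder with $K\ge2L^2D^2+2$ is fine (Lemma A.7).

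## 3. Lifted Optimal Transport

### 3.1. Construction

A low-density region between two heavy modes can have an exponentially thin preimage in source space. If the reward selects that region, isotropic proposals of ordinary size miss it. We remove this obstruction by placing the data near a strictly convex surface, on which no point lies between other points.

Let $h(x)=\sqrt{1+|x|^2}$, and let $U$ be independent of $X\sim p$ with density $1/(\pi\cosh u)$. For a small $\zeta>0$, let $\hat p$ be the law of

$$\hat X=(X,\;h(X)+\zeta U)\in\mathbb R^{d+1}. \tag{5}$$

Let $\hat T$ be the optimal transport map from the standard Gaussian on $\mathbb R^{d+1}$ to $\hat p$. The *lifted generator* $T_{\rm lift}$ consists of the first $d$ coordinates of $\hat T$. It generates $p$ exactly.

### 3.2. Stable Encoding

We do not bound the derivative of $T_{\rm lift}$. Instead, we show that data points can be encoded by seeds that tolerate perturbation.

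**Theorem 3.1** (Informal). *Assume (2), let $N\ge d,D$ be large, and take $\zeta=N^{-39}$. There is a randomized encoder from data to seeds, with Lipschitz constant polynomial in $N$, such that the following hold outside an event of probability $e^{-N^5}$. The law of the encoded seed is at most $(1+o(1))q$. Both this seed and a pCN proposal from it, at an inverse-polynomial angle, are mapped by $T_{\rm lift}$ to within $N^{-7}$ of the original point.*

The encoder inverts $\hat T$ and then moves a short distance along the outward normal of the surface. Monotonicity of $\hat T$ prevents nearby seeds from decoding far inward, while the thinness of the lifted distribution prevents them from decoding far outward. Curvature then forces them to decode near the original point. The normal field is the gradient of a convex function, so the shift cannot compress volume. Finally, the exceptional event is so small that it remains negligible after tilting.

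## 4. Source Parallel Tempering with a Staged Start

### 4.1. Algorithm

Write $f=R\circ T$. SPT has two kinds of elementary moves.

**1. Local move at level $k$.** Propose $z'=\cos\theta_k\,z_k+\sin\theta_k\,\xi$ with $\xi\sim q$. Accept with probability $\min\{1,e^{\beta_k(f(z')-f(z_k))}\}$.

**2. Swap of levels $k,k+1$.** Accept with probability $\min\{1,e^{(\beta_{k+1}-\beta_k)(f(z_k)-f(z_{k+1}))}\}$.

A *sweep* performs all local moves and then all swaps, with fresh randomness for each move. A *lazy sweep* skips each move independently with probability $1/2$.

> **Algorithm 1** (Staged SPT)
>
> 1. Set $\theta_0=\pi/2$ and $\theta_k=\theta$ for $k\ge1$. Draw $z_0\sim q$.
> 2. For $j=1,\dots,K$: move every seed up one level, draw a new $z_0\sim q$, and run $n$ lazy sweeps on levels $0,\dots,j$.
> 3. Return $T(z_K)$.

The moves are those of [26]. We add laziness and the staged start, and we use one angle above level $0$.

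### 4.2. Theoretical Analysis

**Theorem 4.1** (Informal). *Assume (2), let $R$ be $L$-Lipschitz, and let the ladder be fine. Let $N$ be at least an absolute constant and at least each of $d,D,L,K,1/\varepsilon,\log\tau$. With $T=T_{\rm lift}$ and an angle inverse-polynomial in $N$, Algorithm 1 samples $\tilde p$ to total variation error $\varepsilon$ using $N^{O(1)}\tau$ evaluations of $R\circ T$. If $R$ is convex, the same holds with $T=T_{\rm OT}$.*

*Remark* 4.2 (**Binary rewards**). The formal theorem for $T_{\rm lift}$ also covers $R=\beta\mathbf 1_E$ with $0\le\beta\le N$, provided each $p_k$ gives small mass to a thin inner boundary layer of $E$. In that case $\tau$ is computed with this layer removed from $E$.

Any data-space bound on $\tau$ now gives a gradient-free guarantee in source space. The following is one example.

**Corollary 4.3** (Informal). *Let $p$ satisfy (2) and be a finite mixture of $A^{-1}$-strongly log-concave densities. Let $R$ be concave and $L$-Lipschitz, and suppose the mixture weights drift by a total factor of at most $B$ along the ladder. Then Algorithm 1 with $T_{\rm lift}$ needs $\mathrm{poly}(d,D,L,A,B,1/\varepsilon)$ evaluations.*

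The number of modes does not appear in this bound, and their separation enters only polynomially, through $D$.

## 5. Analytic Examples

Let $M$ be large, and let $e_2$ be the second coordinate vector of $\mathbb R^3$.

**Example 1 (linear reward).**

$$p=\tfrac12\sum_\pm\mathcal N(\pm Me_2,\Sigma_\pm),\qquad \Sigma_\pm=\begin{pmatrix}2&\mp1&0\\ \mp1&2&0\\0&0&1\end{pmatrix},\qquad R(x)=M(x_1+x_3).$$

At inverse temperature $b$, the component means are $(2bM,\pm(1-b)M,bM)$.

**Example 2 (concave reward).**

$$p=\tfrac12\sum_\pm\mathcal N(\pm Me_2,I),\qquad R(x)=-2M|x_2|+Mx_3.$$

In both examples the two components remain strongly log-concave and keep equal weights at every temperature. On a suitable ladder, $\tau$ is therefore polynomial in $M$.

**Theorem 5.1** (Informal). *Use $T_{\rm FM}$ in Example 1, or $T_{\rm OT}=T_{\rm FM}$ in Example 2. For every ladder and all angles, there is a warm start from which SPT needs $e^{cM^2}$ moves to mix. Any procedure that creates its seeds by Gaussian draws and pCN proposals with angles at least $e^{-cM^2}$ needs $e^{cM^2}$ seeds to approximate $\tilde p$. In contrast, Algorithm 1 needs $\mathrm{poly}(M,1/\varepsilon)$ evaluations with $T_{\rm OT}$ in Example 1, and with $T_{\rm lift}$ in both examples.*

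In Example 1, flow matching separates the two modes early, so it repels trajectories from the plane $x_2=0$. The tilted distribution sits near this plane, and its seeds must therefore start exponentially close to it. Large steps leave this thin slab, while small steps cannot travel along it.

## 6. Concluding Remarks

For data satisfying (2), one extra coordinate and an optimal coupling give a generator through which gradient-free tempering matches ideal data-space tempering, up to a polynomial factor, for all Lipschitz rewards of a prescribed size. Neither standard generator has this property.

Our results concern exact maps and count test-time evaluations. They do not address the cost of learning the lifted map. The exponents are far too large to serve as tuning advice, and we have not optimized them. The comparison is one-sided, so it gives no efficient algorithm when $\tau$ is exponential. We also do not know whether the staged start can be replaced by independent Gaussian seeds at all levels.

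## A. Proofs and Theoretical Analysis

### A.1. Preliminaries and Assumptions

We use two results on optimal transport. Let $\hat p$ be a smooth positive density on $\mathbb R^m$ with finite second moment, and let $\hat T$ be the optimal map from $q$ to $\hat p$.

* **Regularity** [8]. The map $\hat T$ is a $C^1$ diffeomorphism. Its inverse $S$ is the gradient of a strictly convex function, and $\hat p=(q\circ S)\det\nabla S$.
* **Contraction** [5; 7]. If $\nabla^2\log\hat p\succeq-\Lambda^2I$, then $S$ is $\Lambda$-Lipschitz.

We also use standard facts about Poincaré inequalities [3]. They tensorize, and an $A^{-1}$-strongly log-concave density has constant at most $A$. The law of $U$ has constant at most $8$, because the Laplace law has constant $4$ and the ratio of the two densities varies by a factor of at most $2$.

Below, $N$ is at least a sufficiently large absolute constant, and

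$$\rho=N^6,\qquad s=N^{-13},\qquad \zeta=N^{-39},\qquad \theta=N^{-58}.$$

Let $Q$ be the pCN proposal kernel with angle $\theta$. It is reversible for $q$ and positive semidefinite on $L^2(q)$.

**Assumption A.1.** The density $p$ satisfies (2), and $d,D\le N$.

**Assumption A.2.** There is a comparison reward $R^-$, with normalizers $Z_k^-=\mathbb E_pe^{\beta_kR^-}$, such that one of the following holds.

* **(C)** $T=T_{\rm OT}$, the reward $R$ is convex and $N$-Lipschitz with $R(0)=0$, and $R^-=R-N^{-6}$.
* **(L)** $T=T_{\rm lift}$, and $R,R^-$ are measurable and bounded in absolute value by $N(1+|x|)$. Moreover, $R^-(x)\le R(x')$ whenever $|x-x'|\le N^{-7}$, and $Z_k\le e^{N^{-6}}Z_k^-$ for all $k$.

After subtracting $R(0)$, every $N$-Lipschitz reward satisfies (L) with $R^-=R-N^{-6}$. In that case $R$ and $R^-$ have the same tilts and the same $\tau$.

For Remark 4.2, let $E^-$ be the set of points at distance more than $N^{-7}$ from the complement of $E$, and take $R^-=\beta\mathbf 1_{E^-}$. Since $Z_k^-/Z_k\ge1-p_k(E\setminus E^-)$, condition (L) holds if $p_k(E\setminus E^-)\le N^{-6}/2$ for all $k$.

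**Assumption A.3.** The ladder satisfies (4) and has $K\le N$. The relaxation time $\tau$ for the reward $R^-$ is at most $e^N$.

### A.2. Formal Version of Theorem 3.1

**Theorem A.4.** *Suppose Assumption A.1 holds, and either $T=T_{\rm lift}$ or (C) holds. There is an $N^{40}$-Lipschitz map $e$ with the following properties. For independent $X\sim p$, $U$ and $\xi\sim q$, set*

$$Y=e(X,U),\qquad Y'=\cos\theta\,Y+\sin\theta\,\xi .$$

*There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-N^5}$ such that:*

*(a) $\mathbb P(\mathcal G,\;Y\in dy,\;Y'\in dy')\le e^{2N^{-6}}q(dy)Q(y,dy')$.*

*(b) For $T_{\rm lift}$, on $\mathcal G$ both $T(Y)$ and $T(Y')$ are within $N^{-7}$ of $X$. Here $e$ and $\mathcal G$ do not depend on the reward.*

*(c) Under either case of Assumption A.2, $R^-(X)\le\min\{R(T(Y)),R(T(Y'))\}$ on $\mathcal G$.*

*Proof.* We treat the two generators together, using an auxiliary convex function $g$.

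For $T_{\rm lift}$, take $\hat X,\hat p,\hat T$ from (5) and $g(x,u)=h(x)-u$. Then $|\nabla g|^2\le2$, $0\preceq\nabla^2g\preceq I$ and $\hat p\propto p/\cosh(g/\zeta)$. Hence

$$-\nabla^2\log\hat p\preceq(1+2\zeta^{-2}+\zeta^{-1})I\preceq4\zeta^{-2}I,$$

so $S=\hat T^{-1}$ is $2/\zeta$-Lipschitz.

In case (C), take $\hat X=X$, $\hat p=p$ and $\hat T=T_{\rm OT}$, so that $S$ is $1$-Lipschitz. Let $g(x)=\min_y\{R(y)+|x-y|^2/(2s)\}$ be the Moreau envelope of $R$. It is convex, its gradient is $1/s$-Lipschitz, and $R-sN^2/2\le g\le R$.

In both cases $|\nabla g|\le N$. Define

$$\iota=S+s\nabla g,\qquad e(X,U)=\iota(\hat X).$$

The map $(X,U)\mapsto\hat X$ is $2$-Lipschitz, so $e$ has Lipschitz constant at most $5/\zeta\le N^{40}$.

*Step 1: domination.* The map $\iota$ is strictly monotone and hence injective. Since $\nabla S$ and $\nabla^2g$ are positive semidefinite, $\det\nabla\iota\ge\det\nabla S$ almost everywhere. On $\{|S|\le\rho\}$,

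$$\frac{q\circ S}{q\circ\iota}\le e^{sN\rho+s^2N^2/2}\le e^{2N^{-6}}.$$

For every measurable $H\ge0$, the area formula now gives

$$\mathbb E\big[H(Y);\,|S(\hat X)|\le\rho\big]\le e^{2N^{-6}}\int (Hq)\circ\iota\;\det\nabla\iota\le e^{2N^{-6}}\int H\,dq. \tag{6}$$

*Step 2: the good event.* Let $\Omega$ be the set of points $\hat x$ whose data part satisfies $|x|\le\rho$ and for which $|S(\hat x)|\le\rho$. In the lifted case, also require $|g(\hat x)|\le\zeta\rho$. Then $\Omega$ has diameter at most $6\rho$. In the lifted case $g(\hat X)=-\zeta U$, so in both cases

$$\hat p(\Omega^c)\le2e^{-\rho^2/N^2}+2^{(d+1)/2}e^{-\rho^2/4}+\tfrac4\pi e^{-\rho}\le2e^{-\rho}.$$

Let $\mathcal G$ be the event that $\hat X$, $\hat T(Y)$ and $\hat T(Y')$ lie in $\Omega$ and that $|\xi|\le\rho$. Part (a) follows from (6) and the independence of $\xi$. Since $Q$ preserves $q$ and $\hat T$ pushes $q$ to $\hat p$, (6) also gives $\mathbb P(\mathcal G^c)\le11e^{-\rho}\le e^{-N^5}$.

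*Step 3: monotonicity.* Work on $\mathcal G$. Let $y\in\{Y,Y'\}$, $\hat x'=\hat T(y)$ and $x'=T(y)$. Since $|Y|\le2\rho$, we have $|y-Y|\le2\theta\rho$. Monotonicity of $\hat T$ gives

$$0\le\langle\hat x'-\hat X,\;y-S(\hat X)\rangle=\langle\hat x'-\hat X,\;s\nabla g(\hat X)+y-Y\rangle.$$

Therefore

$$\langle\hat x'-\hat X,\nabla g(\hat X)\rangle\ge-12\theta\rho^2/s=-12N^{-33}. \tag{7}$$

In case (C), convexity and (7) give

$$R(x')\ge g(x')\ge g(X)-12N^{-33}\ge R(X)-N^{-6},$$

which is (c).

In the lifted case, $\nabla^2h\succeq(1+\rho^2)^{-3/2}I$ on the ball of radius $\rho$. Since $g$ is linear in its last coordinate,

$$\frac{|x'-X|^2}{6\rho^3}\le g(\hat x')-g(\hat X)-\langle\nabla g(\hat X),\hat x'-\hat X\rangle\le2\zeta\rho+12N^{-33}=14N^{-33}.$$

Thus $|x'-X|^2\le84N^{-15}\le N^{-14}$. This proves (b), and (c) follows from (L). ∎

### A.3. Formal Version of Theorem 4.1

**Theorem A.5.** *Suppose Assumptions A.1–A.3 hold, and let $n=\lceil N^{201}\tau\rceil$.*

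*(i) Let $j\le K$. From any initial law whose density has norm at most $2$ in $L^2(\Pi_j)$, the law after $n$ lazy sweeps is within $N^{-2}$ of $\Pi_j$ in total variation.*

*(ii) The output of Algorithm 1 is within $1/N$ of $\tilde p$ in total variation. The algorithm uses at most $N^{204}\tau$ evaluations of $R\circ T$.*

We first transfer the data-space inequality to source space. Fix $j$ and write $\Pi=\Pi_j$. Let $\mathcal E_k$ and $\mathcal E_k^{\rm sw}$ be the Dirichlet forms of the non-lazy local moves and swaps. Each equals half the expected squared increment under that move in stationarity. Let $\mathcal E$ be the sum of all these forms.

**Lemma A.6.** *Every measurable function $G$ of the seeds with values in $[0,1]$ satisfies*

$$\mathrm{Var}_\Pi G\le N^{197}\tau\,\mathcal E(G)+5N^{-5}.$$

*Proof.* Under $\mathbb P$, take independent copies $(X_k,U_k,\xi_k,Y_k,Y_k')$, $0\le k\le j$, of the variables in Theorem A.4. Bold letters denote the resulting vectors. Let $\mathcal G^*$ be the intersection of their good events, and define

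$$W^-(\mathbf x)=\prod_k\frac{e^{\beta_kR^-(x_k)}}{Z_k^-},\qquad W(\mathbf z)=\prod_k\frac{e^{\beta_kR(T(z_k))}}{Z_k},\qquad \mathbb P^-=W^-(\mathbf X)\,\mathbb P .$$

Under $\mathbb P^-$, the vector $\mathbf X$ has the data-space product law for $R^-$. The variables $U_k,\xi_k$ remain independent of it, with unchanged laws.

*Step 1: change of measure.* The growth bound on $R^-$, condition (2) and Jensen's inequality give

$$\mathbb E_pe^{2\beta_kR^-}\le2e^{2N+N^4},\qquad Z_k^-\ge e^{-N-N^2}.$$

Each factor of $W^-$ therefore has $L^2(p)$ norm at most $e^{N^4}$. By Cauchy–Schwarz, each good event fails with $\mathbb P^-$-probability at most $e^{-N^4}$. Set $\delta=(N+2)e^{-N^4}$. This bounds the total failure probability, even with one extra copy at level $0$.

On $\mathcal G^*$, Theorem A.4(c) gives

$$W^-(\mathbf X)\le e^{N^{-5}}W(\mathbf z)\quad\text{whenever } z_k\in\{Y_k,Y_k'\}\text{ for all }k. \tag{8}$$

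The same inequality holds after applying the same swap to $\mathbf X$ and $\mathbf z$. Combining (8) with Theorem A.4(a) for at most $N+2$ copies costs a total factor of at most $a=1+4N^{-5}$.

In particular, the $\mathbb P^-$-law of $\mathbf Y'$ restricted to $\mathcal G^*$ is at most $a\Pi$. The full law is thus within $\delta+a-1$ of $\Pi$ in total variation, and

$$\mathrm{Var}_\Pi G\le\mathrm{Var}_{\mathbb P^-}G(\mathbf Y')+\delta+4N^{-5}. \tag{9}$$

*Step 2: local moves.* Let $V_k=\mathbb E^-\mathrm{Var}(G(\mathbf Y')\mid\mathbf X,\mathbf U,\mathbf Y'_{-k})$. Let $\mathbf Y^{(k)}$ be $\mathbf Y'$ with $Y_k'$ replaced by $Y_k$. Apply (8) to both vectors to obtain the minimum of their weights, which is the Metropolis weight. Theorem A.4(a) then gives

$$V_k\le\mathbb E^-\big(G(\mathbf Y')-G(\mathbf Y^{(k)})\big)^2\le\delta+2a\,\mathcal E_k(G). \tag{10}$$

For $k=0$, we also used that the Dirichlet form of $Q$ is at most that of exact resampling.

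Define $H(\mathbf x,\mathbf u)=\mathbb E[G(\mathbf Y')\mid\mathbf X=\mathbf x,\mathbf U=\mathbf u]$ and $F(\mathbf x)=\mathbb EH(\mathbf x,\mathbf U)$. For bounded $\phi$,

$$\nabla Q\phi(y)=\cot\theta\;\mathbb E[\xi\,\phi(\cos\theta\,y+\sin\theta\,\xi)],$$

so $|\nabla Q\phi(y)|^2\le\theta^{-2}\mathrm{Var}_{Q(y,\cdot)}\phi$. Hence $H$ and $F$ are bounded and Lipschitz. The chain rule and Jensen's inequality give

$$\mathbb E^-|\nabla_kF|^2\le N^{196}V_k,\qquad \mathbb E^-|\partial_{u_k}H|^2\le N^{196}V_k. \tag{11}$$

*Step 3: swaps and resampling.* The encoder is the same at every level, so $F(\sigma_k\mathbf X)=\mathbb E[G(\sigma_k\mathbf Y')\mid\mathbf X]$. By Jensen's inequality, the $k$-th swap term of (3) for $R^-$ is at most

$$\mathbb E\Big[\min\{W^-(\mathbf X),W^-(\sigma_k\mathbf X)\}\big(G(\sigma_k\mathbf Y')-G(\mathbf Y')\big)^2\Big]\le\delta+2a\,\mathcal E_k^{\rm sw}(G). \tag{12}$$

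The last step uses (8), its swapped version and Theorem A.4(a). The same argument with an extra independent copy at level $0$ gives

$$\mathbb E^-\mathrm{Var}_{x_0}F\le\delta+a\,\mathcal E_0(G). \tag{13}$$

*Step 4: conclusion.* Decompose the variance by conditioning on $\mathbf X$ and then on $\mathbf U$. Bound the three parts using the definition of $\tau$, the Poincaré inequality for $\mathbf U$, and the Efron–Stein inequality, respectively:

$$\mathrm{Var}_{\mathbb P^-}G(\mathbf Y')\le\tau\mathcal D_j(F)+8\sum_k\mathbb E^-|\partial_{u_k}H|^2+\sum_kV_k.$$

By (10)–(13), the right side is at most $CN^{196}\tau(\mathcal E(G)+N\delta)$ for an absolute constant $C$. Since $\tau\le e^N$, the terms involving $\delta$, including the one in (9), total at most $N^{-5}$. The lemma follows from (9). ∎

*Proof of Theorem A.5.* The transition operator of a lazy sweep is a product $P=P_J\cdots P_1$, with $J=2j+1$. Each $P_i$ is self-adjoint on $L^2(\Pi)$ and satisfies $0\preceq P_i\preceq I$.

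Put $G_0=G$, $G_i=P_iG_{i-1}$ and $b_i=\|G_{i-1}\|^2-\|G_i\|^2$. Then

$$\|G_i-G_{i-1}\|^2\le\langle G_{i-1},(I-P_i)G_{i-1}\rangle\le b_i.$$

The triangle inequality gives $\langle G,(I-P_i)G\rangle^{1/2}\le\sum_{l\le i}\sqrt{b_l}$. Squaring and summing over $i$,

$$\mathcal E(G)=2\sum_i\langle G,(I-P_i)G\rangle\le2J^2\big(\|G\|^2-\|PG\|^2\big).$$

Let $G$ take values in $[0,1]$, and put $v_l=\mathrm{Var}_\Pi(P^lG)$. Applying Lemma A.6 to $P^lG$ yields

$$v_l-5N^{-5}\le N^{200}\tau\,(v_l-v_{l+1}).$$

Therefore $v_n\le5N^{-5}+e^{-N}\le6N^{-5}$. For an initial law $\mu$ as in (i), Cauchy–Schwarz gives

$$|\mu(P^nG)-\Pi(G)|\le2\sqrt6\,N^{-5/2}\le N^{-2}.$$

This proves (i).

For (ii), suppose stage $j-1$ ended with the exact law $\Pi_{j-1}$. Stage $j$ would then start from $\pi_0\otimes\pi_0\otimes\pi_1\otimes\dots\otimes\pi_{j-1}$. The squared $L^2(\Pi_j)$ norm of its density is $\prod_{k=1}^{j}\int p_{k-1}^2/p_k$. Every factor is at least $1$, so (4) bounds this product by $4$.

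By (i) and contraction of total variation, each stage therefore adds at most $N^{-2}$ to the error. There are at most $N$ stages, and $[T]_\sharp\pi_K=\tilde p$. The number of evaluations is at most $1+K(1+(K+1)n)\le N^{204}\tau$. ∎

### A.4. Formal Version of Corollary 4.3

**Lemma A.7.** *Assume (2), and let $R$ be $L$-Lipschitz. The ladder $\beta_k=k/K$ satisfies (4) if $K\ge2L^2D^2+2$.*

*Proof.* Normalize $R(0)=0$ and put $\psi(b)=\log\mathbb E_pe^{bR}$. By (2), $\psi(\pm2)\le L^2D^2+\log2$. With $\beta_{-1}=-1/K$, the logarithm of the $k$-th factor in (4) is $\psi(\beta_k)-2\psi(\beta_{k-1})+\psi(\beta_{k-2})$. The sum telescopes. By convexity, it is at most

$$\frac{\psi'(1)-\psi'(-1)}K\le\frac{\psi(2)+\psi(-2)}K\le1.\qquad∎$$

**Lemma A.8.** *Suppose $p_k=\sum_iw_{k,i}\,\nu_{k,i}$ is a finite mixture, and each $\nu_{k,i}$ has Poincaré constant at most $A$, where $A\ge1$. Suppose also that $\mathrm{TV}(\nu_{k,i},\nu_{k+1,i})\le1/4$ and*

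$$\sum_{k<K}\max_i\big|\log(w_{k+1,i}/w_{k,i})\big|\le\log B. \tag{14}$$

*Then $\tau\le200AB^3K^3$.*

*Proof.* Fix $j$ and $F$, and write $\mathcal D=\mathcal D_j(F)$. For a label vector $\mathbf i$, let $w(\mathbf i)$ and $\nu_{\mathbf i}$ be the product weight and product measure. Let $m(\mathbf i)$ and $v(\mathbf i)$ be the mean and variance of $F$ under $\nu_{\mathbf i}$. Tensorization, with the resampling term used at level $0$, gives $\sum w(\mathbf i)v(\mathbf i)\le A\mathcal D$.

For an adjacent swap $\sigma$, the measure $\omega_{\mathbf i}=\nu_{\mathbf i}\wedge[\sigma]_\sharp\nu_{\sigma\mathbf i}$ has mass at least $1/2$. Hence

$$(m(\mathbf i)-m(\sigma\mathbf i))^2\le6\Big(v(\mathbf i)+v(\sigma\mathbf i)+\int(F-F\circ\sigma)^2d\omega_{\mathbf i}\Big).$$

Multiply by $w(\mathbf i)\wedge w(\sigma\mathbf i)$ and sum. The resulting combination of the $\omega_{\mathbf i}$ is dominated by $\mathbf P_j\wedge[\sigma]_\sharp\mathbf P_j$, so

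$$\sum_{\mathbf i}\big(w(\mathbf i)\wedge w(\sigma\mathbf i)\big)(m(\mathbf i)-m(\sigma\mathbf i))^2\le18A\mathcal D.$$

Jensen's inequality also gives $\mathbb E_w\mathrm{Var}_{i_0}m\le\mathcal D$.

To resample label $k$, move it to level $0$, replace it, and move the new label back. During either journey, the moving label changes the product weight by a factor of at most $B$. The displaced labels cross distinct rungs, so together they change it by at most another factor $B$.

Each swap on this path therefore has expected squared increment at most $18AB^2\mathcal D$. The replacement has expected squared increment at most $2B^3\mathcal D$. The path has $2k+1$ steps, so Cauchy–Schwarz and Efron–Stein give

$$\mathrm{Var}_wm\le9(K+1)(2K+1)^2AB^3\mathcal D.$$

Adding $\sum w(\mathbf i)v(\mathbf i)$ proves the claim. ∎

**Corollary A.9.** *Let $p$ satisfy (2) and be a finite mixture of $A^{-1}$-strongly log-concave densities, with $A\ge1$. Let $R$ be concave and $L$-Lipschitz. Use the uniform ladder with $K=\lceil2L^2D^2+2+2L\sqrt A\rceil$, and suppose the tilted weights satisfy (14). Then, for some $N=\mathrm{poly}(d,D,L,A,B,1/\varepsilon)$, Algorithm 1 with $T_{\rm lift}$ reaches total variation error $\varepsilon$ in $\mathrm{poly}(d,D,L,A,B,1/\varepsilon)$ evaluations. If $R$ is linear, the same holds with $T_{\rm OT}$.*

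*Proof.* Concave tilting preserves strong log-concavity. Every tilted component thus has Poincaré constant at most $A$, and $R$ has variance at most $AL^2$ under it. Adjacent tilts of a component have relative entropy at most $AL^2/(2K^2)$. By Pinsker's inequality, their total variation distance is at most $1/4$. Apply Lemmas A.7 and A.8 and Theorem A.5. ∎

### A.5. Formal Version of Theorem 5.1

Both examples satisfy the hypotheses of Corollary A.9 with $D,L=O(M)$ and $A=3$. The reflection $x_2\mapsto-x_2$ exchanges their components and preserves the reward, so $B=1$. This proves the polynomial upper bounds in Theorem 5.1. We now prove the lower bounds.

**Theorem A.10.** *There is an absolute constant $c>0$ such that the following hold for all large $M$, with $T=T_{\rm FM}$ in Example 1 or $T=T_{\rm OT}=T_{\rm FM}$ in Example 2.*

*(a) Suppose a procedure creates at most $e^{cM^2}$ seeds and returns the image under $T$ of one of them. Suppose each seed is a pCN proposal from an adaptively chosen point, with an adaptively chosen angle in $[e^{-cM^2},\pi/2]$. Then the output has total variation distance at least $1-e^{-cM^2}$ from $\tilde p$.*

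*(b) Consider SPT, lazy or not, with any ladder and any angles in $(0,\pi/2]$. Let $n(K+1)\le e^{cM^2}$. There is an initial law with density at most $2$ relative to $\Pi_K$ whose distance from $\Pi_K$ after $n$ sweeps is at least $1/4$. In stationarity, the average of $\mathbf 1\{x_3>M\}$ over the $n$ top-level outputs has variance at least $1/(16(K+1))$.*

Write $\pi^{(b)}\propto q\,e^{bR\circ T}$. The flow matching map of a product distribution acts separately on its factors. Thus, in both examples, $T_3(z)=z_3$, and $z_3\sim\mathcal N(bM,1)$ under $\pi^{(b)}$. In Example 2 the map is a product of increasing scalar maps, so it equals $T_{\rm OT}$.

**Lemma A.11.** *There are absolute constants $c_0>0$ and $b_0<1$ such that, for large $M$ and $\delta=e^{-c_0M^2}$, we have $\pi^{(b)}(|z_2|>\delta)\le\delta$ for all $b\in[b_0,1]$.*

*Proof.* *Example 1.* We omit the third coordinate. The velocity field is a pointwise convex combination of the affine velocity fields of the two Gaussian components. It is smooth on $[0,1]\times\mathbb R^2$ and satisfies $|v_t(x)|\le C(|x|+M)$. In particular, $T$ is a diffeomorphism.

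Put $\alpha=(1-t)^2+2t^2$ and $\Delta=\alpha^2-t^4$. Then $\alpha\ge2/3$ and $1/4\le\Delta\le3$. The density of $(1-t)z+tX$ is

$$r_t(x)\propto\exp\Big(-\frac{\alpha|x|^2-2t^3Mx_1}{2\Delta}\Big)\cosh(\omega x_2),\qquad \omega=\frac{t(\alpha M-tx_1)}{\Delta}.$$

Since $v_t=(x+(1-t)\nabla\log r_t)/t$, every trajectory satisfies

$$\dot x_2=a(t)x_2+\frac{1-t}t\,\omega\tanh(\omega x_2),\qquad a(t)=\frac{1-(1-t)\alpha/\Delta}{t}. \tag{15}$$

The function $a$ is bounded on $[0,1]$ and does not depend on $M$. Thus $y(t)=|x_2(t)|\exp(\int_t^1a)$ is comparable to $|x_2(t)|$. By (15), $y$ is nondecreasing.

Consider a trajectory with $|x_1(1)|\le3M$ and $|x_2(1)|\le\kappa M$, where $\kappa\le1$ will be chosen below. Grönwall's inequality gives $|x(t)|\le CM$ for all $t$. Choose an absolute $t_0\le1/2$ such that $t|x_1(t)|\le M/3$ for $t\le t_0$. On $[t_0/2,t_0]$ we then have $\omega\ge t_0M/18$. By (15), on this interval

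$$\dot y\ge c_1\min\{M,M^2y\}$$

for an absolute constant $c_1>0$.

Take $\kappa=\min\{1,c_1t_0/8\}$. If $y(3t_0/4)>1/M$, then $y(t_0)\ge c_1t_0M/4>y(1)$, which is impossible. Hence $y\le1/M$ on $[t_0/2,3t_0/4]$, and so

$$y(0)\le y(t_0/2)\le e^{-c_1t_0M^2/4}.$$

Every point with $|x_1|\le3M$ and $|x_2|\le\kappa M$ therefore has a seed with $|z_2|\le Ce^{-c_1t_0M^2/4}$. For $b\ge1-\kappa/2$, the formula for the tilted means shows that these points carry mass $1-e^{-\Omega(M^2)}$.

*Example 2.* The tilted density of $x_2$ is proportional to $e^{-x_2^2/2}\cosh(Mx_2)e^{-2bM|x_2|}$. For $b\ge1/2$, the product of the last two factors is nonincreasing in $|x_2|$. The tilted probability of $|x_2|>M/2$ is therefore at most $2e^{-M^2/8}$.

On the other hand, $p(|x_2|\le M/2)\le e^{-M^2/8}$. The scalar transport map is odd and increasing, so the preimage of this interval lies in $\{|z_2|\le Ce^{-M^2/8}\}$. ∎

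*Proof of Theorem A.10.* Let $\Gamma=\{|z_2|\le\delta\}$. From any point, a proposal with angle $\vartheta\in[\sqrt\delta,\pi/2]$ lands in $\Gamma$ with probability at most

$$\frac{2\delta}{\sqrt{2\pi}\,\sin\vartheta}\le2\sqrt\delta. \tag{16}$$

The map $T$ is injective, and $\tilde p(T(\Gamma))\ge1-\delta$. A union bound proves (a) for any $c\le c_0/8$.

For (b), let $\chi(z)=\mathbf 1\{z_3>M\}$. In stationarity, consider a local move at inverse temperature $b$ with angle $\vartheta$. We bound the probability that it changes $\chi$ in three cases.

* If $b<b_0$, the state before or after the move must have $z_3>M$. This has probability at most $2e^{-(1-b_0)^2M^2/2}$.
* If $b\ge b_0$ and $\vartheta\ge\sqrt\delta$, the move must be accepted. It ends outside $\Gamma$ with probability at most $\delta$, by stationarity. It is proposed inside $\Gamma$ with probability at most $2\sqrt\delta$, by (16).
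* If $\vartheta<\sqrt\delta$, the proposal moves $z_3$ by at most $\sqrt\delta(|z_3|+|\xi_3|)$. A change requires $|z_3-M|\le\delta^{1/4}$ or $|z_3|+|\xi_3|\ge\delta^{-1/4}$. This has probability at most $(M+3)\delta^{1/4}$.

Thus each local move changes the count $\mathcal C=\sum_k\chi(z_k)$ with probability at most $e^{-c_2M^2}$, for an absolute $c_2>0$. Swaps preserve $\mathcal C$. Take $c\le c_2/2$, and let $\mathcal C_l$ be the count after $l$ sweeps. For large $M$ and all $l\le n$,

$$\mathbb E|\mathcal C_l-\mathcal C_0|\le n(K+1)e^{-c_2M^2}\le\tfrac18. \tag{17}$$

Under $\Pi_K$, the summands of $\mathcal C$ are independent and the last one is a fair bit. Hence $\mathcal C$ is even with probability exactly $1/2$. Start from $\Pi_K$ conditioned on this event, which has density at most $2$. By (17), the count is still even after $n$ sweeps with probability at least $3/4$. This proves the total variation bound.

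Finally, let $\bar\chi$ be the stationary average in the statement. We have $\mathrm{Cov}_{\Pi_K}(\chi(z_K),\mathcal C)=1/4$, so (17) gives $\mathrm{Cov}(\bar\chi,\mathcal C_0)\ge1/8$. Since $\mathrm{Var}\,\mathcal C_0\le(K+1)/4$, Cauchy–Schwarz yields $\mathrm{Var}\,\bar\chi\ge1/(16(K+1))$. ∎
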